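# Bandwidth Comparisons that Flip Unseen and Their Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye and Lugosi showed that the bandwidth of a kernel density estimate can be chosen from the data so that, for every density, the expected $L_1$ error is asymptotically at most 3 times that of the best bandwidth. Their theorem leaves open whether 3 can be replaced by 1. We prove that it cannot. *Every* density estimator has asymptotic ratio at least 2 at some *fixed* density, which can be taken to be compactly supported and Hölder smooth of every order below two. We call this the *bandwidth flipping theorem*, and we construct an estimator that attains the constant 2 for all densities. For methods that select one bandwidth per coordinate in dimension $d$, the lower bound rises to $3-1/d$, so 3 is the best constant for selection that holds in all dimensions. The lower bounds adapt the argument by which Kelly and Mayo-Wilson force causal conclusions to flip.

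## 1 Introduction

A kernel density estimate is only as good as its bandwidth, and the best bandwidth depends on the unknown density. One would like a rule that does as well, in the limit, as an oracle who knows the density and chooses accordingly. For squared error, cross-validation is such a rule under mild boundedness conditions (Stone 1984). For $L_1$ error, which is defined for all densities and controls the error in the probability of every event, such rules are known under conditions that include two derivatives (Hall and Wand 1988). With no conditions on the density, Devroye and Lugosi (1996, 2001), building on Yatracos (1985), come within a factor of 3 of the oracle. Can the factor be 1? The problem of universal selection is surveyed in (Devroye 1997). To our knowledge, no lower bound above 1 has been given.

In this paper, we show that the answer is no, and we find the best factor. It is exactly 2 when arbitrary estimators may compete with the oracle (theorems 1 and 3). When the competitor must itself be a kernel estimate with $d$ selected bandwidths, the best factor lies between $3-1/d$ and 3 (theorem 2). We do not determine its exact value for fixed $d$.

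The constants 2 and 3 are familiar from a different problem, in which an adversary supplies a finite list of candidate densities and changes the truth with the sample size. There, 3 is optimal for selection and 2 is optimal for unrestricted output (Mahalanabis and Štefankovič 2008, Chan et al. 2014, Bousquet et al. 2019, 2021). Those lower bounds also hide structure at fine scales, but they do not answer the present question. Here the candidates are dictated by the kernel and the sample, the truth is held fixed, and the oracle's error tends to zero.

The way to hold the truth fixed comes from causal discovery. Kelly and Mayo-Wilson (2010) observe that a method's behavior at a given sample size persists throughout a small total variation neighborhood of the truth. Inside that neighborhood, nature can arrange another reversal at a larger sample size, and so on, until one distribution exhibits all of the reversals. We apply their argument to reversals in the ranking of bandwidths.

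## 2 Density Estimates and Competitive Methods

Fix $d\ge1$ and an even probability density $K$ on $\mathbb R$ that has bounded variation and vanishes outside $[-1,1]$. The box, triangular and Epanechnikov kernels are examples. For $h\in(0,\infty)^d$, let $K_h(x)=\prod_l h_l^{-1}K(x_l/h_l)$. If $\mu_n$ is the empirical measure of $n$ independent observations from a density $f$ on $\mathbb R^d$, the **kernel estimate** is $f_{n,h}=K_h*\mu_n$. Throughout, $\|\cdot\|$ is the $L_1$ norm.

A **method** $M$ measurably assigns a density $M_n$ to each sample of size $n$. Define:

$$
\begin{aligned}
R_n(M,f)&=E\|M_n-f\|;\\
R_n^*(f)&=\inf_h E\|f_{n,h}-f\|;\\
\Gamma(M,f)&=\limsup_{n\to\infty}R_n(M,f)/R_n^*(f).
\end{aligned}
$$

Call $M$ a **selector** if $M_n=f_{n',H}$, where $H$ is any function of the whole sample and $n'\in[n/2,n]$ depends only on $n$. The allowance for $n'<n$ covers rules that hold out some observations.

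We use the following known facts.

**Proposition 1.** *For each density $f$:*

*(a) $R_n^*(f)\to0$ and $\liminf_n n^{2/5}R^*_n(f)>0$;*

*(b) if $h(n)$ is a deterministic sequence with $E\|f_{n,h(n)}-f\|\to0$, then $h(n)\in[1/n,1]^d$ for all large $n$;*

*(c) if $m/n\to0$, then $R^*_{n-m}(f)/R^*_n(f)\to1$.*

The convergence in (a) and the univariate case of (b) are in (Devroye 1983a). The univariate lower bound in (a) is in (Devroye and Penrod 1984). Both univariate statements extend to $d>1$, because taking a marginal does not increase $L_1$ distance and turns $f_{n,h}$ into a univariate kernel estimate. Part (c) is in (Devroye and Lugosi 2001, chapter 10).

## 3 Bandwidth Flipping

The following picture motivates the proofs. Add to a smooth density a small ripple of average size $\eta$. A fine bandwidth reproduces the ripple and makes almost no error. A coarse bandwidth erases it and errs by $\eta$. So a method that stays within a constant factor of the oracle must reproduce the ripple.

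Now replace the ripple by rare, narrow deviations that have the same local average. At most points, the new density agrees with the original smooth one. The coarse estimate still errs by $\eta$, for missing the deviations. The fine estimate misses them too, and it also reports a ripple that is not there, so it errs by nearly $2\eta$. The ranking of the bandwidths has **flipped**. If the sample cannot distinguish the two situations, the method pays a factor of 2 in the second.

Causal flips can be concealed by making the responsible parameters tiny. Our deviations must be as large as the estimation error, so we conceal them by placing them at random. That is done in section 5. First we show that it suffices to produce one flip at a time.

## 4 Empirical Approximation

Let $\mathbf F$ be the closure of the set of $C^\infty$ densities on $\mathbb R^d$ supported in $[0,1]^d$, in the topology generated by the Hölder norms $C^\alpha$ for $1<\alpha<2$. Then $\mathbf F$ is completely metrizable, its members are densities that lie in $C^\alpha$ for every $\alpha<2$, and convergence in $\mathbf F$ implies convergence in $L_1$.

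Say that $M$ is **$C$-competitive on** $\mathbf O\subseteq\mathbf F$ if there exists $N$ such that $R_n(M,f)\le C R_n^*(f)$ for all $f\in\mathbf O$ and all $n\ge N$.

**Proposition 2.** *Let $C_0>1$. Suppose that for each $C\in[1,C_0)$, the method $M$ is $C$-competitive on no non-empty open subset of $\mathbf F$. Then $\Gamma(M,f)\ge C_0$ for all $f$ in a dense $G_\delta$ subset of $\mathbf F$.*

**Proof:** Losses lie in $[0,2]$, and the sample laws under $f$ and $f'$ are within $n\|f-f'\|/2$ in total variation. Hence $R_n(M,\cdot)$ is $(n+1)$-Lipschitz in $L_1$. So is $R_n^*$, as an infimum of such functions. Let $1\le C_j\uparrow C_0$ strictly, and define:

$$\mathbf U_j=\{f\in\mathbf F: R_n(M,f)>C_jR^*_n(f)\text{ for some }n\ge j\}.$$

Each $\mathbf U_j$ is open, and it is dense by hypothesis. Inside any non-empty open set, choose nested closed balls with positive radii tending to zero, the $j$th contained in $\mathbf U_j$. Their common point lies in $\bigcap_j\mathbf U_j$, and every member of that intersection satisfies $\Gamma(M,f)\ge C_0$. ⊣

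This is the nested neighborhood induction of Kelly and Mayo-Wilson (2010, proposition 2), continued through infinitely many steps, where it becomes Baire's argument. Related passages to a single bad distribution occur in work on slow rates (Devroye 1983b) and on testability (Boeken et al. 2026).

## 5 Hidden Flips

The deviations will have random heights. We make different distributions of heights indistinguishable by matching their moments, a device taken from (Lepski et al. 1999). The matching can be done at almost no cost in $L_1$.

**Proposition 3.** *Let $A\ge1$, $0<\gamma\le1/4$ and $k\ge2$. There exists $B$ such that for all $y,a\in[-A,A]$, some finitely valued random variable $\xi$ with $|\xi|\le B$ satisfies:*

*(a) $E\xi=y$, and $E\xi^2,\dots,E\xi^k$ depend on neither $y$ nor $a$;*

*(b) $E|\xi-a|\le|y-a|+2\gamma$;*

*(c) $E|v-\xi|\ge(1-2\gamma)|v-a|+|y-a|-2\gamma$, for every real $v$.*

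**Proof:** Let $\zeta$ equal $a+(y-a)/\gamma$ with probability $\gamma$, and $a$ otherwise. Then $|\zeta|\le3A/\gamma$ and $E\zeta=y$. Moreover, $\zeta$ satisfies (b) and (c) without the final terms $\pm2\gamma$, since

$$E|v-\zeta|=(1-\gamma)|v-a|+|\gamma(v-a)-(y-a)|.$$

Let $U$ be uniform on $k+1$ equally spaced points from $-1$ to $1$. For $B\ge3A/\gamma$, put $p=\gamma/B$. We seek $Z$ on the same points with

$$EZ=\frac yB,\qquad EZ^r=EU^r-\frac{(1-p)E\zeta^r}{\gamma B^{r-1}}\quad(2\le r\le k).$$

As $B\to\infty$, these moments tend to those of $U$, uniformly in $y$ and $a$. The Vandermonde matrix is invertible and the weights of $U$ are positive, so $Z$ exists for large $B$. Using an independent coin, let $\xi=BZ$ with probability $p$, and $\xi=\zeta$ otherwise. Then $E\xi=y$, and $E\xi^r=pB^rEU^r$ for $2\le r\le k$. Finally, $E|\xi-\zeta|\le2pB=2\gamma$, which gives (b) and (c). ⊣

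We now construct the flips. Fix a non-empty open $\mathbf O\subseteq\mathbf F$, a smooth $f_0\in\mathbf O$, and $\alpha\in(1,2)$ such that $\mathbf O$ contains a $C^\alpha$ ball of $\mathbf F$ about $f_0$. Put $\delta=(2-\alpha)/(d+4)^2$ and $k=\lceil8/\delta\rceil$.

Identify functions on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with periodic functions, and take their norms over one period. A **design** consists of a continuous function $g$ on $\mathbb T$, finitely many vectors $t_i\in(0,\infty)^d$, and constants $\gamma\in(0,1/4]$ and $\Lambda>0$ such that

$$\Big(\int K^2\Big)^{d/2}\Big(\prod_l t_{i,l}\Big)^{-1/2}\le\gamma\Lambda\quad\text{for each }i.\tag{1}$$

Write $a_i=K_{t_i}*g$ and $\Delta_i=\|g-a_i\|$. Asymptotic notation refers to $n\to\infty$ with all these objects fixed.

Let $s$ and $\ell$ be powers of 2 within a factor of 2 of $n^{-1/(d+4)-\delta}$ and $n^{-1/(d+4)-2\delta}$, respectively. Let $Q$ be a dyadic cube with side of order $1/\log n$, lying in a fixed region where $f_0$ is bounded away from zero. Put

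$$\epsilon=\Lambda(ns^d)^{-1/2},\qquad\eta=\epsilon/|Q|.$$

Then $\epsilon$ tends to zero polynomially, and the choice of $\delta$ gives:

$$s^2+n^{-1/2}=o(\epsilon),\qquad\eta\,(\ell^{-1}\log n)^\alpha\to0,\qquad n\eta^2\ell^d=O(n^{-\delta/2}).\tag{2}$$

For $a$ on $\mathbb T$, write $\tilde a(x)=a(x/s)1_Q(x)$.

Divide $Q$ into **cells** of side $\ell$, with centers $x_j$. For large $n$ there are at most $n$ cells. Let $\phi_j$ be a smooth function with values in $[0,1]$, supported in cell $j$ and equal to 1 on all but a fraction $O(1/\log n)$ of it. Choose it with derivatives of order $r\le2$ bounded by $O((\ell^{-1}\log n)^r)$.

In **scenario $i$**, draw independent heights $\xi_j$ from proposition 3, with $y=g(x_j/s)$, $a=a_i(x_j/s)$ and $A=1+\sup|g|$. Define:

$$u=\sum_j\xi_j\phi_j,\qquad f=\Big(1-\eta\int u\Big)f_0+\eta u.$$

Then draw the sample from $f$. Let $E_i$ denote expectation over both stages. For large $n$ and all heights in $[-B,B]$, it follows from (2) that $f$ is a smooth density in $\mathbf O$ with $f_0/2\le f\le2f_0$.

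**Proposition 4.** *(a) The laws of the sample in any two scenarios are within $o(1)$ in total variation. (b) In each scenario, the joint law of the sample and $\xi_j$ is within $o(1)$ of the product of its marginals, uniformly in $j$.*

**Proof:** Fix all heights except $\xi_j$. Write $f=f^{(j)}+\xi_j\psi_j$, where $\psi_j=\eta(\phi_j-f_0\int\phi_j)$ has integral zero and $f^{(j)}\ge f_0/2$ is a density. By (2),

$$\chi:=n\int\frac{\psi_j^2}{f^{(j)}}\le2n\eta^2\int\frac{\phi_j^2}{f_0}=O(n^{-\delta/2}).$$

The likelihood ratio of the sample under $f$ against $f^{(j)}$ is $\sum_{r=0}^n\xi_j^re_r$, where $e_r$ is the $r$th elementary symmetric polynomial in the $n$ sampled values of $\psi_j/f^{(j)}$. Under $f^{(j)}$, the $e_r$ are orthogonal and $Ee_r^2\le\chi^r/r!$.

Change the law of $\xi_j$ from that of one scenario to that of another. The terms with $r\le k$ cancel, by proposition 3(a). So the averaged likelihood ratio changes in $L_2$, and hence in $L_1$, by at most

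$$\Big(\sum_{r>k}4B^{2r}\chi^r/r!\Big)^{1/2}=O(n^{-2}).$$

Changing the cells one at a time proves (a).

The same expansion shows that the likelihood ratio is within $O(\sqrt\chi)$ of 1 in $L_2$. Thus, at a cost of $o(1)$ in total variation, the sample may be drawn from $f^{(j)}$, in which case it is independent of $\xi_j$. That proves (b). ⊣

Define:

$$f_*=\Big(1-\epsilon\int_{\mathbb T}g\Big)f_0,\qquad F_i=f_*+\eta\tilde a_i,\qquad L_i=\min\{4,\ \|M_n-F_i\|/\epsilon\}.$$

The function $F_i$ is approximately what bandwidth $st_i$ reports. The next proposition, on which both lower bounds rest, says that a competitive method must stay close to all of the $F_i$ at once.

**Proposition 5.** *Suppose that $M$ is $C$-competitive on $\mathbf O$, where $1\le C\le3$. Let $E_1$ denote expectation in the first scenario of a design. Then for every $i$,*

$$(1-2\gamma)E_1L_i\le(C-1)\Delta_i+11\gamma+o(1).$$

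**Proof:** Work in scenario $i$, and let $\bar u=E_iu$. Uniform continuity of $g$ and $a_i$, together with proposition 3(a,b), gives

$$\|\bar u-\tilde g\|=o(|Q|),\qquad E_i\|u-\tilde a_i\|\le(\Delta_i+2\gamma+o(1))|Q|.\tag{3}$$

The variance of $\int u$ is $O(\ell^d|Q|)=o(|Q|^2)$. Therefore,

$$E_i\|f-f_*-\eta u\|=o(\epsilon).\tag{4}$$

We first bound the oracle's risk, using $h=st_i$. The estimate is supported in a fixed set of volume $1+o(1)$. So by Cauchy–Schwarz and (1),

$$E_i\|f_{n,h}-K_h*f\|\le(1+o(1))\Big(\frac1n\int K_h^2\Big)^{1/2}\le(\gamma+o(1))\epsilon.$$

The bias $\|K_h*f-f\|$ is at most $O(s^2)+\eta\|K_h*u-u\|$, and

$$\|K_h*u-u\|\le\|K_h*(u-\bar u)\|+\|K_h*\bar u-\tilde a_i\|+\|\tilde a_i-u\|.$$

The function in the first term has pointwise variance $O((\ell/s)^d)$ and is supported within $O(s)$ of $Q$, so that term has expectation $o(|Q|)$. The second term is $o(|Q|)$ by (3), because the bounded functions $K_h*\tilde g$ and $\tilde a_i$ agree except within $O(s)$ of the boundary of $Q$. The third is bounded in (3). Hence,

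$$E_iR_n^*(f)\le(\Delta_i+3\gamma+o(1))\epsilon.\tag{5}$$

Next we bound the method's risk from below. Put $v=(M_n-f_*)/\eta$. For $x$ in cell $j$, the quantity $|v(x)-\xi_j\phi_j(x)|-|v(x)|$ is at most $B$ in absolute value. By proposition 4(b), its expectation changes by $o(1)$, uniformly in $x$, when $\xi_j$ is replaced by a copy $\xi'_j$ independent of the sample. Thus,

$$E_i|v(x)-u(x)|\ge E_i|v(x)-\xi_j'|-B(1-\phi_j(x))-o(1).$$

Apply proposition 3(c) conditionally on the sample, and integrate over $Q$. Outside $Q$, both $u$ and $\tilde a_i$ vanish. With (4), we obtain:

$$E_i\|M_n-f\|\ge(1-2\gamma)E_i\|M_n-F_i\|+(\Delta_i-2\gamma-o(1))\epsilon.\tag{6}$$

For large $n$, every possible $f$ lies in $\mathbf O$, so the left side of (6) is at most $C$ times the left side of (5). That gives the required inequality with $E_i$ in place of $E_1$. Since $L_i$ is a bounded function of the sample, proposition 4(a) completes the proof. ⊣

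## 6 Bandwidth Flipping Theorem

Two scenarios suffice to answer the opening question.

**Theorem 1** (Bandwidth Flipping). *For every method $M$, there is a dense $G_\delta$ set of densities $f\in\mathbf F$ for which $\Gamma(M,f)\ge2$.*

**Proof:** By proposition 2, it suffices to show that if $M$ is $C$-competitive on a non-empty open set, with $1\le C\le3$, then $C\ge2$.

Let $g(y)=\cos(2\pi y_1)$ and $t_1=(1,\dots,1)$. Then $a_1=g\int\cos(2\pi z)K(z)\,dz$, so $0<\Delta_1<2$. Given $\gamma$, choose $t_2$ so small that $\Delta_2\le\gamma$, and then choose $\Lambda$ to satisfy (1). Since $\|F_1-F_2\|=\epsilon\|a_1-a_2\|$, the triangle inequality gives $L_1+L_2\ge\Delta_1-\gamma$. Adding the two inequalities of proposition 5 and letting $n\to\infty$ yields

$$(1-2\gamma)(\Delta_1-\gamma)\le(C-1)(\Delta_1+\gamma)+22\gamma.$$

Let $\gamma\to0$. ⊣

So no rule is asymptotically optimal in $L_1$ for all densities. Nor is any rule optimal for all compactly supported densities in $C^\alpha$, however close $\alpha<2$ is to the two derivatives assumed in the positive results.

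## 7 Flips among Many Bandwidths

A selector is more exposed than an arbitrary method. We give it $d$ thin ridges, one for each coordinate, and so little data that it must blur at least one. Nature then chooses which ridge should have been blurred, and by how much. We need to know that noise penalizes all small bandwidths simultaneously.

**Proposition 6.** *There exists $c>0$, depending only on $f_0$ and $d$, with the following property. If $\rho\to0$ and $n\rho^d\to\infty$, then with probability tending to 1, uniformly over densities $f$ with $f_0/2\le f\le2f_0$,*

$$\|K_h*(\mu_n-f)\|\ge c(n\rho^d)^{-1/2}\quad\text{for all }h\in(0,\rho]^d.$$

**Proof:** Let $W$ be a smooth, compactly supported density on $\mathbb R^d$, and let $W_\sigma$ be its rescaling by $\sigma=b\rho$, for a constant $b$ to be chosen. Put $Z=W_\sigma*(\mu_n-f)$. Convolution with a density contracts $L_1$, so for all $h\in(0,\rho]^d$,

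$$\|K_h*(\mu_n-f)\|\ge\|K_h*Z\|\ge Y:=\|Z\|-\rho\sum_l\|\partial_lZ\|.$$

Put $z=(n\sigma^d)^{-1/2}$. On a fixed closed cube where $f_0$ is positive, $EZ(x)^2$ is of exact order $z^2$, and $EZ(x)^4=O(z^4)$. Hölder's inequality gives $E|Z(x)|\ge(EZ(x)^2)^{3/2}/(EZ(x)^4)^{1/2}$, so $E\|Z\|\ge c_1z$. Cauchy–Schwarz gives $E\|\partial_lZ\|\le c_2z/\sigma$. These bounds hold for large $n$ with constants independent of $b$. Taking $b=2dc_2/c_1$ gives $EY\ge c_1z/2$.

Changing one observation changes $Y$ by $O(1/n)$. By the Efron–Stein inequality, $Y$ has variance $O(1/n)=o(z^2)$. Apply Chebyshev's inequality. ⊣

**Theorem 2.** *For every selector $M$, there is a dense $G_\delta$ set of densities $f\in\mathbf F$ for which $\Gamma(M,f)\ge3-1/d$.*

**Proof:** Suppose that $M$ is $C$-competitive on a non-empty open $\mathbf O$, with $1\le C\le3$. By proposition 2, it suffices to show that $C\ge3-1/d$. Fix $f_0$ as in section 5, and fix $\gamma\le1/4$. Constants in $O(\gamma)$ will depend only on $d$ and $K$.

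*The design.* Put $D=\lceil1/\gamma\rceil$ and $r_0=1/4$. For $J=1,\dots,D$, put

$$\beta_J=r_{J-1}/2,\qquad r_J=\gamma\beta_J/(2\sup K).$$

For $0<w\le r_D$, let $\omega$ be the triangular density on $[-w,w]$, extended with period 1. Let $g(y)=\sum_l\omega(y_l)$. By scaling, there is $\theta>0$, independent of $w$, such that smoothing $\omega$ with bandwidth $\theta w$ changes it by at most $\gamma$ in $L_1$.

The scenarios are indexed by pairs $(i,J)$ with $i\le d$ and $J\le D$. The vector $t_{iJ}$ has $\beta_J$ in coordinate $i$ and $\theta w$ elsewhere. Thus $\Delta_{iJ}\le2+d\gamma$. With $c$ from proposition 6, put

$$\tau=w/\gamma,\qquad\Lambda=c\,\tau^{-d/2}/(10d+5).$$

The left side of (1), divided by $\Lambda$, is a constant times $\sqrt w$. Fix $w\le\gamma$ small enough that (1) holds.

We claim that, with probability tending to 1 in the first scenario, whatever bandwidth $h$ is selected,

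$$\frac1{dD}\sum_{i,J}L_{iJ}\ge4-\frac2d-O(\gamma).\tag{7}$$

Write $\mu=\mu_{n'}$. Since $g$ and the $a_{iJ}$ are non-negative with integral $d$, we have $\|F_{iJ}-f_0\|\le2d\epsilon$. By (3) and independence of the heights, $\|u\|\le4d|Q|$ with probability tending to 1. In that event, $\|f-f_0\|\le8d\epsilon$. There are three cases.

*Small bandwidths.* Suppose that $h_l\le s\tau$ for all $l$. Proposition 6, applied at sample size $n'$, gives $\|K_h*(\mu-f)\|\ge(10d+5)\epsilon$. Also, $\|K_h*f-F_{iJ}\|\le10d\epsilon+O(s^2)$. So every $L_{iJ}$ equals 4.

*Large bandwidths.* Let $\hat K(t)=\int\cos(tz)K(z)\,dz$. Then $1-\hat K(t)\ge c'\min\{t^2,1\}$ for some $c'>0$, and

$$\int\cos(x_l)f_{n',h}=\hat K(h_l)\int\cos(x_l)\,d\mu.$$

With probability tending to 1, the last integral is within $9d\epsilon$ of $\int\cos(x_l)f_0$, which is at least $\cos1$. Hence,

$$\|f_{n',h}-F_{iJ}\|\ge(1-\hat K(h_l))\cos1-11d\epsilon.$$

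So there is a constant $b$ such that every $L_{iJ}$ equals 4 whenever some $h_l>b\sqrt\epsilon$.

*Remaining bandwidths.* Suppose that all coordinates of $h$ are at most $b\sqrt\epsilon$, and that $h_l>s\tau$ for some $l$. Put $t=h/s$. For a fixed finite union of boxes $G\subseteq\mathbb T$, let $\tilde G=\{x\in Q:x/s\in G\}$. We show that, uniformly over these $h$,

$$\int_{\tilde G}(f_{n',h}-f_*)=\epsilon\int_GK_t*g+o_P(\epsilon).\tag{8}$$

The integral of $\eta K_h*\tilde g$ over $\tilde G$ equals the right side, since boundary effects occur only within $b\sqrt\epsilon$ of the boundary of $Q$. The difference $f_{n',h}-f_*-\eta K_h*\tilde g$ is the sum of the following four terms.

1. The term $K_h*(\mu-f)$. Its integral over $\tilde G$ is an average of the values of $\mu-f$ on translates of $\tilde G$. Each translate is the intersection of a box with the preimage of a translate of $G$, so the translates have VC dimension bounded independently of $n$. The Vapnik–Chervonenkis uniform bound gives $O_P(n^{-1/2})=o_P(\epsilon)$.

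2. The term $K_h*(f-f_*-\eta u+\eta\bar u-\eta\tilde g)$. Its norm is $o_P(\epsilon)$, by (3) and (4).

3. The term $K_h*f_*-f_*$. It is $O(\max_l h_l^2)=O(\epsilon)$ pointwise, and $|Q|\to0$.

4. The term $\eta K_h*(u-\bar u)$. Group the cells into dyadic cubes with side of order $\sqrt{s\ell}$. The sum over these cubes of $|\int(u-\bar u)|$ has expectation $o(|Q|)$, by independence. For any translate of $\tilde G$, the cubes that meet its boundary have total volume $o(|Q|)$, uniformly in the translate. So this term also contributes $o_P(\epsilon)$.

That proves (8). Represent $\mathbb T$ as $[-1/2,1/2)^d$, and define:

$$S_l=\{|y_l|\le w\},\qquad T_{iJ}=\{r_J<|y_i|\le r_{J-1}\},\qquad m_{iJ}=\int_{T_{iJ}}K_t*g.$$

For each $i$, the sets $T_{iJ}$ are disjoint, so $\sum_Jm_{iJ}\le d$. Since $t_l>\tau$, the $l$th summand of $K_t*g$ is at most $(2+1/\tau)\sup K$. Each other summand has integral $2w$ over $S_l$. Hence $\int_{S_l}K_t*g=O(\gamma)$.

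On the other hand, the $i$th summand of $a_{iJ}$ has mass at least $1-\gamma$ on $T_{iJ}$, by the choice of $r_J$. If $l\ne i$, its $l$th summand has mass at least $1-\gamma$ on $S_l$. So for $G=T_{iJ}\cup S_l$,

$$\int_G(a_{iJ}-K_t*g)\ge1+1_{\{i\ne l\}}-m_{iJ}-O(\gamma).$$

The same integral over $\mathbb T$ is zero. Every integrable $\psi$ satisfies $\|\psi\|\ge2\int_{\tilde G}\psi-\int_Q\psi$. Apply this to $\psi=F_{iJ}-f_{n',h}$, and use (8) for $G$ and for $\mathbb T$:

$$L_{iJ}\ge2\big(1+1_{\{i\ne l\}}-m_{iJ}\big)-O(\gamma)-o_P(1).$$

Averaging over $(i,J)$ proves (7).

Finally, average proposition 5 over the scenarios and use (7):

$$(1-2\gamma)\big(4-2/d-O(\gamma)\big)\le(C-1)(2+d\gamma)+11\gamma.$$

Letting $\gamma\to0$ gives $C\ge3-1/d$. ⊣

## 8 How Well Can a Method Still Do?

Theorem 1 identifies a cost that every method must pay. We now show that some method pays no more. The strategy is due to Bousquet, Kane and Moran (2019): estimate a lower bound on each candidate's error, and use convex duality to find one density within the estimated distance of every candidate. Bousquet et al. (2021) obtain a nearly optimal sample size for that problem. The following variant suffices here and has a short proof.

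**Proposition 7.** *Let $q_1,\dots,q_N$ be densities, let $0<\gamma\le1/2$, and let $k=\lceil8\gamma^{-5}\rceil$. From $m$ observations drawn from any density $f$, one can construct a density $p$ such that*

$$E\|p-f\|\le\big(1+(1-\gamma)^{-2}\big)\min_i\|q_i-f\|+O\Big(\sqrt{k\log(2N)/m}\Big),$$

*where the implied constant is absolute.*

**Proof:** For a tuple $I=(i_1,\dots,i_k)$ and a point $x$, rank the positions $l$ by decreasing $q_{i_l}(x)$, breaking ties by position. For $0\le r\le k$, let $G_{I,l,r}$ be the set of $x$ at which position $l$ has rank at most $r$. Let $\mathcal G$ be the class of these sets, so $|\mathcal G|\le k(k+1)N^k$. Define:

$$v_i=\max_{G\in\mathcal G}\Big(\int_Gq_i-\mu_m(G)\Big),\qquad Y=\max_{G\in\mathcal G}\Big|\mu_m(G)-\int_Gf\Big|.$$

Then $v_i\le\frac12\|q_i-f\|+Y$. By Hoeffding's inequality, $EY=O(\sqrt{k\log(2N)/m})$.

For a probability vector $\lambda$ and $y>0$, let $S_\lambda(x,y)=\sum_i\lambda_i1_{\{q_i(x)>y\}}$, so that $\iint S_\lambda=1$. For $\tau\in[0,1]$, define:

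$$\Phi_\tau(z)=\min\{z,\tau\}-\tau z,\qquad V_\lambda(\tau)=\iint\Phi_\tau(S_\lambda).$$

Write $S_I$ and $V_I$ when $\lambda$ is the empirical distribution of $I$. Each point belongs to exactly $r$ of the sets $G_{I,1,r},\dots,G_{I,k,r}$. Therefore,

$$\frac1k\sum_lv_{i_l}\ge\frac1k\sum_l\int_{G_{I,l,r}}q_{i_l}-\frac rk=V_I(r/k).$$

Since $V_I$ is linear between consecutive multiples of $1/k$, the left side is at least $V_I(\tau)$ for every $\tau$.

Now draw the entries of $I$ independently from $\lambda$, and let $\gamma/2\le\tau\le1-\gamma/2$. At each $(x,y)$, the variable $kS_I$ is binomial with success probability $S=S_\lambda(x,y)$. If $S\le\tau$, then Cauchy–Schwarz gives

$$\Phi_\tau(S)-E\Phi_\tau(S_I)=E(S_I-\tau)_+\le E\Big[|S_I-S|\sqrt{S_I/\tau}\Big]\le\frac S{\sqrt{k\tau}}\le\gamma\Phi_\tau(S).$$

The case $S\ge\tau$ follows from $\Phi_\tau(z)=\Phi_{1-\tau}(1-z)$. Hence $\sum_i\lambda_iv_i\ge(1-\gamma)V_\lambda(\tau)$ for these $\tau$. Since $V_\lambda$ is concave and non-negative, $V_\lambda((1-\gamma)\tau+\gamma/2)\ge(1-\gamma)V_\lambda(\tau)$ for every $\tau\in[0,1]$. So

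$$\max_\tau V_\lambda(\tau)\le(1-\gamma)^{-2}\sum_i\lambda_iv_i.\tag{9}$$

The function $S_\lambda$ takes finitely many values. Let $\tau>0$ be the largest for which $\{S_\lambda\ge\tau\}$ has Lebesgue measure at least 1. That set and $\{S_\lambda>\tau\}$ are regions under the graphs of two functions, and some convex combination $p_\lambda$ of those functions is a density. We have $S_\lambda\ge\tau$ below the graph of $p_\lambda$ and $S_\lambda\le\tau$ above it. Thus,

$$\frac12\sum_i\lambda_i\|q_i-p_\lambda\|=\iint_{y>p_\lambda(x)}S_\lambda=V_\lambda(\tau).\tag{10}$$

The vectors that dominate $(\frac12\|q_i-p\|)_i$ for some density $p$ form a convex, upward closed subset of $\mathbb R^N$. By (9) and (10), no hyperplane strictly separates $(1-\gamma)^{-2}v$ from that set. So some density $p$ satisfies

$$\tfrac12\|q_i-p\|<(1-\gamma)^{-2}v_i+1/m\quad\text{for all }i.$$

For measurability, take the first such $p$ in a fixed $L_1$-dense sequence of densities. The triangle inequality and the bounds on $v_i$ and $EY$ finish the proof. ⊣

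**Theorem 3.** *There is a method $M$ with $\Gamma(M,f)\le2$ for every density $f$ on $\mathbb R^d$. Consequently,*

$$\min_M\ \sup_f\ \Gamma(M,f)=2.$$

**Proof:** For large $n$, put $m=\lceil n^{9/10}\rceil$ and $\gamma=1/\log n$. Take as candidates the estimates $f_{n-m,h}$ whose bandwidth coordinates are multiples of $n^{-2}$ in $[1/n,1]$. There are at most $n^{2d}$ of them. Apply proposition 7 to the remaining $m$ observations, conditionally on the first $n-m$.

Fix $f$. By proposition 1(a,b), for large $n$ some $h\in[1/n,1]^d$ has risk within $1/n$ of $R^*_{n-m}(f)$. Rounding $h$ to the grid changes $K_h$ by $O(1/n)$ in $L_1$, because $K$ has bounded variation and compact support. Therefore,

$$R_n(M,f)\le(2+o(1))R^*_{n-m}(f)+O\big(n^{-9/20}(\log n)^3\big).$$

By proposition 1(a,c), the right side is $(2+o(1))R_n^*(f)$. The matching lower bound is theorem 1. ⊣

If proposition 7 is replaced in this proof by minimum distance selection (Devroye and Lugosi 2001, chapter 6), one recovers a selector with $\Gamma\le3$. Theorem 2 shows that no smaller constant serves for selectors in all dimensions. It also shows that, for every $d\ge2$, the method of theorem 3 has a strictly better universal guarantee than any selector. Kelly and Mayo-Wilson justify causal discovery methods by showing that they incur only the reversals that nature can force. The method of theorem 3 has a justification of the same kind.
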